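# ASYMPTOTIC NORMALITY OF PIPE LINE STOCHASTIC APPROXIMATION: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Zhu and Yin on the asymptotic normality of truncated stochastic approximation with a fixed delay, gain $1/n$ and stationary mixing noise. Each of their hypotheses is kept or weakened. Their mean square bound is replaced by a recurrence condition which, given the other hypotheses, is necessary and sufficient. The proof does not use the ODE method and quotes no central limit theorem. Their almost sure convergence theorem is shown to be false as printed. It is proved for vanishing gains when the recurrence condition holds and the values of the Liapunov function on the zero set contain no interval.

## 1. Introduction

The purpose of this note is to derive the limit law of the pipe line algorithm of Zhu and Yin [1] from three one-step estimates.

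Let $f:\mathbb R^L\to\mathbb R^L$ be continuous, with zero set $Z$. The measurement $Y_n=f(X_n)+\xi_n$ becomes available after a fixed delay $r\ge0$. The gains satisfy $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$. Fix a point $x^*$, positive bounds $M_k\uparrow\infty$ and initial values $X_1,\dots,X_{r+2}$. For $n\ge2$, *step $n$* of the algorithm is

$$X_{n+r+1}=\begin{cases}X_{n+r}+a_nY_n,&\text{if }|X_{n+r}+a_nY_n|\le M_{\sigma_n},\\ x^*,&\text{otherwise.}\end{cases}\tag{1.1}$$

In the second case the step is *truncated*, and $\sigma_n$ counts the truncations before step $n$. This is algorithm (2.2) of [1] with the index shifted.

The main theorem of [1], on which the speedup by a factor $r+1$ rests, is its Theorem 4.2. It takes $a_n=1/n$ and assumes conditions (A1)–(A3) and (A5) of that paper, together with

$$E|X_n-\theta|^2=O(1/n),\tag{1.2}$$

where $\theta$ is the unique zero of $f$. It concludes that $\sqrt n(X_{n+1}-\theta)$ has a normal limit which does not depend on $r$. We prove this in full. In place of (1.2), we need only that the event

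$$\Omega_0=\Big\{\liminf_{n\to\infty}\ \max_{0\le j\le r}|X_{n+j}|<\infty\Big\}$$

has probability one.

The argument in [1] passes through the time window estimates of Chen and Zhu [2], the ODE method, an expansion in matrix products, a functional central limit theorem and a Gauss–Markov limit process. Its first stage, Theorem 2.1 of [1], is false as printed; two counterexamples are given in Section 5.

Later work has clarified the case $r=0$. Convergence is treated in [3–6]. Our removal of the noise by a shift follows [4–6], and the condition on the Liapunov values in Theorem 2.1 is the usual one [3, 4, 6]. The closest proofs of normality are those of Lelong [7], Fort [8] and Zhang [9]. They control the nonlinear remainder by moment estimates on localizing events or by products of random matrices, and then apply a martingale central limit theorem. We keep the classical splitting into a linear part and a remainder (see [8]). We also use a recursion for characteristic functions, as Fabian [10] did, and the telescoping of covariances from Rio's form of the Lindeberg method [11] (see also [12]).

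The savings are as follows. One lemma about a single step yields both stability and convergence, with no time windows or excursion estimates. One scalar inequality disposes of the delay and the nonlinearity, with no moments of $X_n$, localizing events or random matrix products. One recursion gives the normal law, with no martingale approximation or function space.

These three arguments occupy Sections 2, 3 and 4. Section 5 discusses the hypotheses, and an appendix proves a standard mixing inequality. Throughout, a prime denotes transposition, $V_x$ is the gradient of $V$, $\|\cdot\|_s$ is the $L^s$ norm, and $K$ is a nonrandom constant which may change from line to line.

## 2. The Truncated Algorithm

We use two conditions. The first is (A1) of [1], and the second is a consequence of (A2) there.

(C1) $\xi_n=\alpha_n+\beta_n$, where almost surely $\sum a_n\alpha_n$ converges and $\beta_n\to0$.

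(C2) There is a $C^1$ function $V$ with $V(x)\to\infty$ as $|x|\to\infty$ and $V_x'(x)f(x)<0$ for $x\notin Z$.

**Theorem 2.1.** *Assume* (C1) *and* (C2), *and suppose that $V(Z)$ has empty interior. Then, almost surely on $\Omega_0$, only finitely many steps are truncated and $d(X_n,Z)\to0$.*

Fix a sample point at which (C1) holds. Since $a_n\xi_n\to0$, we have $a_nY_n\to0$ along any indices for which $X_n$ is bounded. Put

$$U_n=X_{n+r}+\sum_{k\ge n}a_k\alpha_k .$$

Then $U_n-X_{n+r}\to0$. Whenever step $n$ is not truncated,

$$U_{n+1}=U_n+a_n\big(f(X_n)+\beta_n\big).\tag{2.1}$$

**Lemma 2.2.** *Let $W$ be a $C^1$ function with $W_x'f<0$ off $Z$. Let $n\to\infty$ through indices for which steps $n-r,\dots,n$ are not truncated and $X_{n-r},\dots,X_{n+r}$ lie in a fixed bounded set.*

(a) *If $U_n\to x$, then $U_{n+1}\to x$ and $\big(W(U_{n+1})-W(U_n)\big)/a_n\to W_x'(x)f(x)$.*

(b) *If $c\notin W(Z)$, then $W(U_n)\le c<W(U_{n+1})$ for only finitely many of these $n$.*

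*Proof.* We have $X_{n+r}-X_n=\sum_{j=n-r}^{n-1}a_jY_j\to0$. Thus $U_n\to x$ implies $X_n\to x$, and (a) follows from (2.1) and the mean value theorem.

If (b) failed, we could choose a subsequence of the crossing times with $U_n\to x$. Then $W(x)=c$, so $x\notin Z$. The quotients in (a) would be positive with a negative limit. ∎

*Proof of Theorem* 2.1. Suppose that there are infinitely many truncations, so that $M_{\sigma_n}\to\infty$. On $\Omega_0$ there is a $\rho$ such that $|X_m|,\dots,|X_{m+r}|\le\rho$ for infinitely many $m$. Choose $c\notin V(Z)$ with $c>\max_{|x|\le\rho+1}V(x)$. Let $Q$ be the compact set of points within distance 1 of $\{V\le c\}$.

Take one of these $m$, sufficiently large. Then $V(U_m)\le c$. As long as $V(U_m),\dots,V(U_n)\le c$, the points $X_m,\dots,X_{n+r}$ lie in $Q$. Hence steps $m,\dots,n$ are uniformly small and are not truncated. A truncation does occur later, so there is a first $n\ge m$ with $V(U_{n+1})>c$.

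As $m\to\infty$ we have $n-m\to\infty$, because $U$ moves from $|U_m|\le\rho+o(1)$ to $|U_{n+1}|>\rho+1$ by increments $o(1)$. These indices $n$ contradict Lemma 2.2(b). So the truncations stop, $\{X_n\}$ is bounded, and Lemma 2.2 applies to all large $n$.

It follows that $W(U_n)$ converges for every $W$ as in the lemma for which $W(Z)$ has empty interior. Otherwise some $c\notin W(Z)$ would lie strictly between its lower and upper limits, and would be crossed upward infinitely often.

Finally, suppose that $\{U_n\}$ has a limit point $x\notin Z$. Choose $0<b<d(x,Z)$ and put

$$\chi(y)=\big((b^2-|y-x|^2)^+\big)^2 .$$

On the support of $\chi$, the function $V_x'f$ has a negative maximum. Hence, for small $\varepsilon>0$, the preceding paragraph applies to $V+\varepsilon\chi$ as well as to $V$. Therefore $\chi(U_n)$ converges. Its limit must be $\chi(x)=b^4$, which forces $U_n\to x$. Now Lemma 2.2(a) and $\sum a_n=\infty$ give $V(U_n)\to-\infty$, which is impossible. Thus every limit point of the bounded sequence $\{X_n\}$ lies in $Z$. ∎

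## 3. An Order Estimate for the Remainder

In this section and the next, $a_n=1/n$. The following condition is weaker than (A3) of [1].

(C3) $Z=\{\theta\}$ and $f(x)=F(x-\theta)+o(|x-\theta|)$ as $x\to\theta$. The spectrum of $A=F+I/2$ lies in the open left half plane.

Choose $\frac12<\mu<\lambda<1$ so that the eigenvalues of $F$ have real parts less than $-\lambda$. Write $t^F=e^{F\ln t}$. The norm $|x|_F=\sup_{s\ge0}e^{\lambda s}|e^{sF}x|$ satisfies

$$|t^Fx|_F\le t^{-\lambda}|x|_F,\qquad t\ge1.\tag{3.1}$$

We compare the algorithm with the linear statistic

$$G_n=\sum_{k=1}^n\frac1k\Big(\frac nk\Big)^F\xi_k .$$

**Theorem 3.1.** *Let $a_n=1/n$, and assume* (C1)–(C3) *and $P(\Omega_0)=1$. Suppose that, for all $n$ and all nonrandom vectors $c_k$,*

$$E\Big(\sum_{k\le n}c_k'\xi_k\Big)^2\le K\sum_{k\le n}|c_k|^2.\tag{3.2}$$

*Then $D_n=X_{n+r+1}-\theta-G_n$ satisfies $\sqrt n\,D_n\to0$ in probability.*

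*Proof.* Since $V(Z)$ is a single point, Theorem 2.1 shows that almost surely the truncations stop and $X_n\to\theta$. We first work at such a sample point, on which the symbols $O$ and $o$ may depend.

Let $B_n=(n/(n-1))^F=I+F/n+O(n^{-2})$. Then $G_n=B_nG_{n-1}+\xi_n/n$. Subtracting this from (1.1) cancels the noise, so that for large $n$,

$$D_n=B_nD_{n-1}+\frac1n\big(f(X_n)-F(X_{n+r}-\theta)\big)+O(n^{-2}).$$

Put $h_n=1+\sum_{j=n-r}^{n-1}|\xi_j|$. We have $X_{n+r}-X_n=O(h_n/n)$ and $X_{n+r}-\theta=D_{n-1}+G_{n-1}$. Hence (C3) gives

$$f(X_n)-F(X_{n+r}-\theta)=o(1)\big(|D_{n-1}|_F+|G_{n-1}|\big)+O(h_n/n).$$

Apply (3.1), and note that $(1-1/n)^\lambda+o(1/n)\le(1-1/n)^\mu$ for large $n$. After multiplying by $n^\mu$, we obtain

$$n^\mu|D_n|_F\le(n-1)^\mu|D_{n-1}|_F+o(1)\,n^{\mu-1}|G_{n-1}|+O(n^{\mu-2}h_n).\tag{3.3}$$

By (3.2), $Eh_n\le K$, so $\sum n^{\mu-2}h_n<\infty$ almost surely. Summing (3.3), we find for each $\varepsilon>0$ an almost surely finite $C_\varepsilon$ such that, for all $n$,

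$$\sqrt n\,|D_n|_F\le C_\varepsilon n^{1/2-\mu}+\varepsilon\,n^{1/2-\mu}\sum_{k=2}^nk^{\mu-1}|G_{k-1}|.\tag{3.4}$$

The first term tends to zero almost surely. By (3.1) and (3.2),

$$E|G_n|^2\le K\sum_{k\le n}k^{-2}(k/n)^{2\lambda}\le K/n .$$

So the second term in (3.4) has expectation at most $K\varepsilon$. Since $\varepsilon$ is arbitrary, Markov's inequality completes the proof. ∎

## 4. Asymptotic Distribution

Let $\mathcal F_n=\sigma(\xi_k;k\le n)$ and $\mathcal F^n=\sigma(\xi_k;k\ge n)$. The last condition is (A5) of [1], except that stationarity is required only in the wide sense.

(C4) $E\xi_n=0$, and $R_l=E\xi_{n+l}\xi_n'$ does not depend on $n$. For some $a>0$, with the conjugate exponents $q=2+a$ and $p=(2+a)/(1+a)$, we have $\sup_n\|\xi_n\|_q<\infty$ and $\sum_j\varphi(j)^{a/(1+a)}<\infty$, where

$$\varphi(j)=\sup_n\ \sup_{\Gamma\in\mathcal F^{n+j}}\|P(\Gamma\mid\mathcal F_n)-P(\Gamma)\|_p .$$

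Mixing enters only through the next lemma. It is of a standard type (cf. [13, Chapter 7]) and is proved in the appendix.

**Lemma 4.1.** *Under* (C4), *for all $n,j\ge1$ and $l\ge0$,*

$$\|E(\xi_{n+j}\mid\mathcal F_n)\|_p\le K\varphi(j)^{a/(1+a)},\tag{4.1}$$

$$\|E(\xi_{n+j+l}\xi_{n+j}'\mid\mathcal F_n)-R_l\|_1\le K\varphi(j)^{a/(2+a)}.\tag{4.2}$$

By (4.1) and Hölder's inequality, $\sum_l|R_l|<\infty$. Hence (3.2) holds, and we may define

$$S=R_0+\sum_{l\ge1}(R_l+R_l'),\qquad \Sigma=\int_0^\infty e^{As}Se^{A's}\,ds .$$

**Theorem 4.2.** *Let $a_n=1/n$ and assume* (C1)–(C4). *Then $\sqrt n(X_{n+1}-\theta)$ converges in distribution to $N(0,\Sigma)$ if and only if $P(\Omega_0)=1$. In particular, it does so under* (1.2).

The last assertion contains Theorem 4.2 of [1]. In view of Theorem 3.1, what remains is to find the limit law of a weighted sum of the noise.

**Lemma 4.3.** *Assume* (C4). *Let $g:(0,1]\to\mathbb R^L$ be continuous, with $|g(t)|\le Kt^{\lambda-1}$ for some $\lambda\in(\frac12,1)$. Then*

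$$E\exp\Big(\frac i{\sqrt n}\sum_{k=1}^ng(k/n)'\xi_k\Big)\longrightarrow\exp\Big(-\frac12\int_0^1g(t)'Sg(t)\,dt\Big).$$

*Proof.* Multiply $g$ by a continuous cutoff which rises from 0 on $(0,\varepsilon]$ to 1 on $[2\varepsilon,1]$. By (3.2), the change in the normalized sum has second moment at most $K\int_0^{2\varepsilon}t^{2\lambda-2}dt$ for every $n$. The change in the integral obeys the same bound, which tends to zero with $\varepsilon$. So we may assume that $g$ is uniformly continuous and vanishes on $(0,\varepsilon]$.

Put

$$g_k=g(k/n),\qquad y_k=g_k'\xi_k/\sqrt n,\qquad e_k=e^{i(y_1+\dots+y_k)},\qquad\psi_k=Ee_k,$$

with $e_0=1$. Below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $\varepsilon n<k\le n$.

The products $|\xi_j||\xi_k|$ are bounded in $L^{q/2}$, hence uniformly integrable. Such a product, multiplied by a bounded factor which tends to zero in probability, therefore has expectation $o(1)$. This justifies the replacements made below. It also controls the Taylor remainders, since

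$$|e^{iy}-1-iy|\le|y|\min(|y|,2),\qquad |e^{iy}-1-iy+y^2/2|\le y^2\min(|y|,1).$$

First, for fixed $l\ge0$,

$$E(e_{k-l-1}\xi_k\xi_{k-l}')=\psi_{k-1}R_l+o(1).\tag{4.3}$$

Indeed, for fixed $j\ge1$, replacing $e_{k-l-1}$ by $e_{k-l-j}$ and $\psi_{k-1}$ by $\psi_{k-l-j}$ costs $o(1)$. By (4.2), the two main terms then differ by at most $K\varphi(j)^{a/(2+a)}$. This is arbitrarily small for large $j$.

Next, since $E\xi_k=0$,

$$\sqrt n\,E(e_{k-1}\xi_k)=\sum_{l=1}^{k-1}E\big[\sqrt n\,(e_{k-l}-e_{k-l-1})\,\xi_k\big].$$

The factor $\sqrt n(e_{k-l}-e_{k-l-1})$ is $\mathcal F_{k-l}$-measurable and has modulus at most $K|\xi_{k-l}|$. By (4.1) and Hölder's inequality, the $l$th term is bounded by $K\varphi(l)^{a/(1+a)}$, which is summable. For fixed $l$, Taylor's formula and (4.3) show that this term equals

$$iE(e_{k-l-1}\xi_k\xi_{k-l}')\,g_{k-l}+o(1)=i\psi_{k-1}R_lg_k+o(1).$$

By dominated convergence,

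$$\sqrt n\,E(e_{k-1}\xi_k)=i\psi_{k-1}\sum_{l\ge1}R_lg_k+o(1).\tag{4.4}$$

Combining (4.4) with the case $l=0$ of (4.3), we get

$$\psi_k=E\Big[e_{k-1}\Big(1+iy_k-\frac{y_k^2}2\Big)\Big]+o(1/n)=\Big(1-\frac{g_k'Sg_k}{2n}\Big)\psi_{k-1}+o(1/n).$$

For $k\le\varepsilon n$ this holds with no error. Each factor is $1+O(1/n)$, so iteration gives

$$\psi_n=\prod_{k=1}^n\Big(1-\frac{g_k'Sg_k}{2n}\Big)+o(1)\longrightarrow\exp\Big(-\frac12\int_0^1g(t)'Sg(t)\,dt\Big).\qquad∎$$

*Proof of Theorem* 4.2. Suppose that $P(\Omega_0)=1$. For $u\in\mathbb R^L$, take $g(t)=t^{-1}t^{-F'}u$. By (3.1), $|g(t)|\le Kt^{\lambda-1}$. Moreover,

$$\frac1{\sqrt n}\sum_{k=1}^ng(k/n)'\xi_k=\sqrt n\,u'G_n,\qquad\int_0^1g(t)'Sg(t)\,dt=u'\Sigma u,$$

where the second identity follows on setting $t=e^{-s}$. By Lemma 4.3 and Lévy's continuity theorem, $\sqrt n\,G_n$ converges in distribution to $N(0,\Sigma)$. By Theorem 3.1, so does $\sqrt n(X_{n+r+1}-\theta)$. Shifting the index by $r$ does not change the limit.

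Conversely, the limit law implies that $X_n\to\theta$ in probability, and so does (1.2). In either case $\max_{0\le j\le r}|X_{n+j}-\theta|\to0$ almost surely along a subsequence. Hence $P(\Omega_0)=1$. ∎

## 5. Further Discussions

The matrix $\Sigma$ does not involve $r$. A single processor completes only $n/(r+1)$ iterations in $n$ units of time, so its asymptotic covariance in real time is $(r+1)\Sigma$. The speedup found in [1] is therefore valid under the hypotheses of Theorem 4.2 whenever $P(\Omega_0)=1$.

This last condition is automatic when $r=0$, because a path is then either bounded or returns to $x^*$ infinitely often. For general $r$, it follows from (C1) and

$$\sup_n\ a_n\max_{|x|\le M_n}|f(x)|<\infty,\tag{5.1}$$

which holds if the bounds $M_n$ grow slowly enough. Indeed, $|X_n|\le M_n$ for large $n$, so $b=\sup_n|a_nY_n|$ is almost surely finite. The $r$ iterates following any reset then lie within $rb$ of $x^*$, and a path with finitely many resets is bounded.

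Theorem 2.1 of [1] asserts that $d(X_n,Z)\to0$ without either of the two extra hypotheses in our Theorem 2.1. It assumes (C1), and (C2) with a nonnegative $C^2$ function $V$. It also assumes that, for some $M\ge|x^*|$, a level $\delta_1\notin V(Z)$ lies strictly between $V(x^*)$ and $\inf_{|x|=M}V(x)$. The following examples, both with $a_n=1/n$, satisfy these assumptions. They show that neither extra hypothesis can be omitted.

**Example 5.1** (failure of recurrence). Take $L=r=1$, $f(x)=-x-x^3$, $V(x)=x^2$, $\xi_n=0$ and $x^*=0$. Conditions (A1)–(A3) and (A5) of [1] hold, with $M=1$ and $\delta_1=1/2$. Define

$$z_0=3,\qquad z_{k+1}=\frac{f(z_k)}{3k+3},\qquad M_k=|z_k|.$$

By induction, $1+z_k^2\ge6(k+1)$ and $|z_{k+1}|\ge2|z_k|$, so $M_k\uparrow\infty$. Start from $(X_1,X_2,X_3)=(0,3,3)$. We claim that, for all $k\ge0$,

$$(X_{3k+1},X_{3k+2},X_{3k+3})=(0,z_k,z_k),\qquad\sigma_{3k+2}=k.$$

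Assume this for $k$. Step $3k+2$ proposes $z_k\big(1-(1+z_k^2)/(3k+2)\big)$, whose modulus exceeds $M_k$, so $X_{3k+4}=0$. Step $3k+3$ proposes $z_{k+1}$, which is accepted. Step $3k+4$ adds $f(0)/(3k+4)=0$. This proves the claim, and $\{X_n\}$ is unbounded although $Z=\{0\}$.

The cause is that a measurement taken before a reset is applied after it. Relation (2.7) of [1], which says that the increments after a reset tend to zero, fails here. The example also shows that (1.2) cannot simply be deleted from Theorem 4.2 of [1].

**Example 5.2** (an interval in $V(Z)$). This is an instance of the chain recurrence studied by Benaïm [14]. Take $L=2$, $r=0$, $v=(1,0)$, $V(x)=|x-v|^2$ and

$$f(x)=x_2^+\,(x_2,-x_1)-(|x|-2)^+(x-v).$$

Then $V_x'f=-2(x_2^+)^2-2(|x|-2)^+|x-v|^2$. Hence $Z=\{|x|\le2,\ x_2\le0\}$ and $V(Z)=[0,9]$. Condition (A2) of [1] holds with $x^*=0$, $M=5$ and $\delta_1=10$.

Let $M_0\ge1$ and $X_1=v$. Obtain $X_{n+1}$ by rotating $X_n$ clockwise about the origin through the angle

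$$\frac1n\Big((X_n)_2^++\frac1{\ln(n+1)}\Big).$$

This is an untruncated path of (1.1) for a nonrandom sequence $\xi_n\to0$. The angles tend to zero and have infinite sum. So $(0,1)$ is a limit point of $\{X_n\}$, and it lies at distance 1 from $Z$.

## Appendix

*Proof of Lemma* 4.1. Let $1\le s\le p$ and $\nu>1$. Let $\zeta$ be real and $\mathcal F^{n+j}$-measurable, with $E|\zeta|^{s\nu}\le K$. For $\Gamma=\{\zeta>t\}$ or $\Gamma=\{\zeta<-t\}$, Markov's inequality gives

$$\|P(\Gamma\mid\mathcal F_n)-P(\Gamma)\|_s\le\min\{\varphi(j),\,2P(\Gamma)^{1/s}\}\le\min\{\varphi(j),\,Kt^{-\nu}\}.$$

Write $\zeta=\int_0^\infty(I_{\{\zeta>t\}}-I_{\{\zeta<-t\}})\,dt$. By Minkowski's inequality,

$$\|E(\zeta\mid\mathcal F_n)-E\zeta\|_s\le2\int_0^\infty\min\{\varphi(j),Kt^{-\nu}\}\,dt\le K\varphi(j)^{1-1/\nu}.$$

For (4.1), apply this to the coordinates of $\xi_{n+j}$ with $(s,\nu)=(p,1+a)$. For (4.2), apply it to the entries of $\xi_{n+j+l}\xi_{n+j}'$ with $(s,\nu)=(1,q/2)$. ∎
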